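# Approximate Fixed Points of a One-Pattern Binary Associative Memory Remain Accessible at Finite Synaptic Asymmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a one-pattern associative memory of $N$ binary neurons whose random Gaussian couplings have symmetry parameter $\eta$. We ask whether an update protocol, which may use memory and noise but sees the couplings only through local fields, can bring the network arbitrarily close to rest. We prove that it can, for all $\eta$ above a universal constant $\eta_*<1$. For every acquisition strength, every sufficiently small overlap with the pattern and every $\theta>0$, a suitably designed protocol reaches a state with at most $\theta N$ unstable neurons, in a number of steps independent of $N$. The constant $\eta_*$ does not depend on $\theta$. For $|\eta|$ small, no protocol with a bounded number of steps can do this. The critical symmetry for reaching spurious states therefore lies strictly between 0 and 1. The proof uses the recent theorem that the zero-temperature Parisi measure has full support.

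## 1. Introduction

Networks with symmetric synapses have a Lyapunov function. This makes them settle, but it also lets them settle in spurious states that carry little information about the memories. Hertz, Grinstein and Solla [1] and Parisi [2] proposed that synaptic asymmetry sets these states in motion while sparing the memories. How much asymmetry is needed has remained unclear.

For continuous variables, the evidence is that any amount suffices. Crisanti and Sompolinsky [3] showed this for the Langevin dynamics of a spherical model. Fournier and Urbani [4] find chaos at every nonzero asymmetry in several nonlinear models.

For binary neurons the evidence is mixed. The mean number of fixed points is exponentially large for all $\eta>0$ [5], but this does not say whether any of them can be reached. Eissfeller and Opper [6] found numerically that the remanent magnetization of the synchronous dynamics survives down to $\eta\simeq0.825$. Singh and Dasgupta [7] added a stored pattern and studied how asymmetry shortens recall and enlarges the basin of attraction. On the other hand, for a learning dynamics with memory, Garnier-Brun, Benzaquen and Bouchaud [8] report complete freezing at $N=\infty$ only for exactly symmetric couplings.

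Perturbation theory around $\eta=1$ does not decide the matter. At $\eta=1$, stable algorithms cannot find states whose local fields are bounded away from zero [9]. A fixed amount of antisymmetric noise destabilizes a fixed fraction of the neurons in a gapless state. Flipping those neurons produces new noise, and the process has to be controlled on all scales.

We show that this control is possible for the model of [7]. There is a universal $\eta_*<1$ such that, for $\eta\geq\eta_*$, designed update protocols reach states with an arbitrarily small fraction of unstable neurons. If an arbitrarily small self-coupling is allowed, they reach exact fixed points. For $|\eta|$ small, protocols with a bounded number of steps cannot come arbitrarily close to rest. These are statements about what some protocol can reach. We do not prove that the plain synchronous rule freezes from a typical initial state.

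Our starting point is the incremental message passing method of Montanari [10] and of El Alaoui, Montanari and Sellke [11], which treats $\eta=1$. We use Chen's theorem [12] that the zero-temperature Parisi measure has full support, which builds on Lopatto's work [13] (see also [14]). Steering local fields by a martingale also appears in perceptron algorithms [15]. The new ingredient is a deformation of the Parisi process by a second Brownian motion. It gains at first order and costs at second order, uniformly on all scales, and the surplus pays for the asymmetry.

Section 2 defines the model and states the theorems. Section 3 reduces the construction of protocols to a single-neuron problem. Section 4 solves that problem and proves the theorems. Section 5 discusses the results.

## 2. The Model

We take the stored pattern to be $\mathbf 1=(1,\dots,1)$, which is no restriction. The couplings are

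$$
J_{ij}=\frac{J_0}{N}+A_{ij},\qquad \mathbb E A_{ij}A_{kl}=\frac{\delta_{ik}\delta_{jl}+\eta\,\delta_{il}\delta_{jk}}{N},\tag{1}
$$

where $A$ is centred Gaussian and $J_0\ge0$ is the acquisition strength. The local fields of a state $\sigma\in\{\pm1\}^N$ are $h=J\sigma$, and neuron $i$ is *unstable* if $\sigma_ih_i<0$. The synchronous dynamics is

$$
\sigma(t+1)=\operatorname{sgn}\big(J\sigma(t)\big).\tag{2}
$$

We write $\langle x,y\rangle=N^{-1}\sum_i x_iy_i$ and $\|x\|^2=\langle x,x\rangle$, so the overlap with the pattern is $\langle\mathbf 1,\sigma\rangle$. "With high probability" means with probability tending to 1 as $N\to\infty$. With high probability $\|A\|_{\rm op}\le3$.

A *$T$-step protocol* presents vectors $x^1,\dots,x^T\in\mathbb R^N$ to the network, observes the fields $Jx^1,\dots,Jx^T$, and outputs a state $\sigma$. Each vector, and the output, is a measurable function of the fields already observed and of independent auxiliary randomness. The protocol knows the parameters and the pattern. Rule (2) and its parallel variants with memory or noise are examples.

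A state is a *$(\theta,m)$-rest state* if it has at most $\theta N$ unstable neurons and $|\langle\mathbf 1,\sigma\rangle-m|\le\theta$. We call $(\eta,m)$ *accessible* if, for every $\theta>0$, a protocol with $T$ independent of $N$ outputs a $(\theta,m)$-rest state with high probability.

**Theorem 1.** *There is a universal constant $\eta_*<1$, and for each $J_0\ge0$ a constant $m_*(J_0)>0$, such that the following holds for all $\eta\in[\eta_*,1]$, $|m|\le m_*$ and $\theta>0$.*

*(a) For every $n\ge1$, a protocol with $T$ independent of $N$ outputs, with high probability, a $(\theta,m)$-rest state $\sigma$ such that each of the first $n$ iterates of (2) started at $\sigma$ differs from $\sigma$ in at most $\theta N$ neurons. In particular, $(\eta,m)$ is accessible.*

*(b) A protocol with $T=O(\log\log N)$ outputs, with high probability, a state with $|\langle\mathbf 1,\sigma\rangle-m|\le\theta$ and $\sigma_ih_i>-\theta$ for every $i$. This is an exact fixed point of (2) once a self-coupling $\theta$ is added.*

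The diagonal entries in (1) shift each field by $O(\sqrt{\log N/N})$. The proof of Theorem 1 also covers the convention $J_{ii}=0$ of [7], since a protocol can generate these entries itself.

Let $G$ be a standard normal variable. Let $\mathcal E(H)$ be the limit of $\max_\sigma[\tfrac12\langle\sigma,A\sigma\rangle+H\langle\mathbf 1,\sigma\rangle]$ at $\eta=1$, which is the Sherrington–Kirkpatrick ground-state energy in a field $H$. Put

$$
\eta_0(H)=\frac{\mathbb E|H+G|-\mathcal E(H)}{2\sqrt{2/\pi}} .
$$

**Theorem 2.** *We have $\eta_0(H)>0$ for every $H$. If $|\eta|<\eta_0(J_0m)$, there is $\theta>0$ such that, for every fixed $T$, every $T$-step protocol outputs a $(\theta,m)$-rest state with probability tending to zero.*

Define the critical symmetry $\eta_c$ as the infimum of those $\eta'$ for which $(\eta,0)$ is accessible for all $\eta\in[\eta',1]$. The two theorems give, for every $J_0$,

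$$
0<\eta_0(0)\le\eta_c\le\eta_*<1 .
$$

## 3. Dynamical Mean-Field Theory

Since $Jx=Ax+J_0\langle\mathbf 1,x\rangle\mathbf 1$, observing $Jx$ is equivalent to observing $Ax$. We use the standard Gaussian conditioning method (see [16]) in an exact form.

**Lemma 3.** *Let $v_1,\dots,v_n$ be orthonormal for $\langle\cdot,\cdot\rangle$, with $v_k$ determined by $Av_1,\dots,Av_{k-1}$ and auxiliary randomness. Let $\Pi_k$ project on the span of $v_1,\dots,v_k$. Put $g_k=(1-\Pi_k)Av_k+\Pi_k\zeta_k$, where $\zeta_k$ is a fresh standard Gaussian vector. Then $g_k$ is a standard Gaussian vector independent of the past, and*

$$
Av_k=(1-\Pi_k)g_k+\sum_{j<k}\Big(\eta\langle v_k,g_j\rangle+\sqrt{\tfrac{1-\eta^2}{N}}\,z_{jk}\Big)v_j+\sqrt{\tfrac{1+\eta}{N}}\,z_{kk}v_k,\tag{3}
$$

*where the $z_{jk}$, $j\le k$, are standard normal and independent of each other, of $g_k$ and of the past.*

*Proof.* The law of $A$ is invariant under orthogonal conjugation. In any orthonormal basis, each entry above the diagonal is $\eta$ times the transposed entry plus an independent Gaussian of variance $(1-\eta^2)/N$.

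In a basis beginning with $v_1,\dots,v_{k-1}$, the past reveals the first $k-1$ columns. What remains hidden is the lower right block, together with the independent parts of the first $k-1$ rows in the remaining columns. Their joint law is invariant under rotations of the remaining basis vectors. By induction, $v_k$ may therefore be chosen using the past. Reading off column $k$ gives (3), since $\langle v_k,Av_j\rangle=\langle v_k,g_j\rangle$ for $j<k$. ∎

For fixed $n$, the quantities $\|\Pi_kg_k\|$ and $\langle v_j,g_k\rangle$, $j\le k$, tend to zero in probability. Hence, uniformly over $x=\sum_kc_kv_k$ of bounded norm,

$$
Ax=\sum_kc_kg_k+\eta\sum_k\langle x,g_k\rangle v_k+o(1).\tag{4}
$$

This gives a rule for designing protocols. Let $U,G_1,\dots,G_n$ be independent, with each $G_k$ standard normal. Let $V_1,\dots,V_n$ be orthonormal in $L^2$, with $V_k$ a function of $U,G_1,\dots,G_{k-1}$. Give each neuron an independent copy $U_i$ of $U$, and obtain $v_k$ by Gram–Schmidt from the vector with entries $V_k(U_i,g_{1,i},\dots,g_{k-1,i})$.

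The rows $(U_i,g_{1,i},\dots,g_{n,i})$ are exactly independent and identically distributed. By the law of large numbers, the Gram–Schmidt corrections vanish in norm. So if $\sigma=\sum c_kV_k$ takes values $\pm1$, the protocol outputs an independent sample of $\sigma$. Its field is, up to $o(1)$ in norm, the corresponding sample of

$$
F=J_0\,\mathbb E\sigma+\sum_kc_kG_k+\eta\sum_k\mathbb E[\sigma G_k]\,V_k .\tag{5}
$$

The last two terms are the Gaussian noise and the retarded self-interaction of [6, 7].

We now pass to a continuum of steps. Fix $t_0\in(0,1)$. Let $(W,W')$ be a planar Brownian motion for a filtration $(\mathcal F_t)_{t_0\le t\le1}$. For a square-integrable martingale we write $dS=\partial S\,dW+\partial'S\,dW'$.

**Proposition 4.** *Let $\eta>0$. Let $M$ be a martingale with $dM=u\,dW$, $\mathbb Eu_t^2=1$, $\mathbb EM_{t_0}^2=t_0$, $M_1\in\{\pm1\}$ and $\mathbb EM_1=m$. Let $X$ be a square-integrable martingale as above with $X_{t_0}=J_0m+\sqrt{t_0}\,G_*$, where $G_*$ is standard normal and independent of $M_{t_0}$. For a progressively measurable angle $\vartheta_t$, define*

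$$
a=\mathbb E[u\cos\vartheta],\quad b=\mathbb E[u\sin\vartheta],\quad \eta\,\partial y=\partial X-\cos\vartheta,\quad \eta\,\partial'y=\partial'X-\sin\vartheta .
$$

*Suppose that, for almost every $t$,*

$$
\mathbb E[u\,\partial y]=a,\tag{6}
$$

$$
\mathbb E\big[(\partial y-au)^2+(\partial'y)^2\big]\le b^2.\tag{7}
$$

*Then for each $\delta>0$ there is a protocol of the form (5), with $n$ independent of $N$, such that $\sigma=M_1$ and $\mathbb E(F-X_1)^2\le\delta^2$.*

*Proof.* Define independent Brownian motions, started at zero at time $t_0$, by

$$
dB=\cos\vartheta\,dW+\sin\vartheta\,dW',\qquad dY=\sin\vartheta\,dW-\cos\vartheta\,dW'.
$$

Then $X=X_{t_0}+B+\eta y$, where $y_{t_0}=0$. Put $r=y-\int a\,dM$. By (6), the increments of $r$ and $M$ are uncorrelated. By (7), $\mathbb E\,dr^2=\rho^2dt$ with $0\le\rho\le|b|\le1$.

With a further independent Brownian motion $W''$, and the convention $0/0=0$, put

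$$
d\tilde Y=(\rho/b)\,dY+\sqrt{1-\rho^2/b^2}\,dW''.
$$

Then $B$ and $\tilde Y$ are independent Brownian motions, with $\mathbb E\,dM\,dB=a\,dt$ and $\mathbb E\,dM\,d\tilde Y=\rho\,dt$. Continue them independently beyond time 1, where we set $a=\rho=0$.

Divide $[t_0,1]$ into intervals of length $\Delta$, and let $\Delta_l$ denote the increment over the $l$-th interval. Use the following pairs $(V_k,G_k)$, in this order:

* $(M_{t_0}/\sqrt{t_0},\,G_*)$;
* two independent random signs, paired with $\Delta_1B/\sqrt\Delta$ and $\Delta_1\tilde Y/\sqrt\Delta$;
* for $l=1,2,\dots$, the pairs $(\Delta_lM/\sqrt\Delta,\ \Delta_{l+1}B/\sqrt\Delta)$ and $(\Delta_lr/\|\Delta_lr\|_2,\ \Delta_{l+1}\tilde Y/\sqrt\Delta)$.

If $\Delta_lr=0$, use another random sign in its place. The $V_k$ are orthonormal, and each $G_k$ is independent of $V_1,\dots,V_k,G_1,\dots,G_{k-1}$. By sampling successively from conditional laws, we can realize $V_k$ as a function of a seed $U$ and of the earlier Gaussians.

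Take $\sigma=M_{t_0}+\sum_l\Delta_lM=M_1$. Let $\bar a_l,\bar\rho_l$ be the averages of $a,\rho$ over the $l$-th interval. Since $\mathbb E[\sigma G_*]=0$, formula (5) becomes

$$
F=X_{t_0}+\sum_l\Delta_{l+1}B+\eta\sum_l\bar a_{l+1}\Delta_lM+\eta\sum_l\sqrt\Delta\,\bar\rho_{l+1}\frac{\Delta_lr}{\|\Delta_lr\|_2}+O_{L^2}(\sqrt\Delta).
$$

As $\Delta\to0$, the first two sums tend in $L^2$ to $B_1$ and $\int a\,dM$. The squared distance of the third from $r_1$ is $\sum_l(\sqrt\Delta\,\bar\rho_{l+1}-\|\Delta_lr\|_2)^2$. This tends to zero, because the step functions $\bar\rho_{l+1}$ and $\|\Delta_lr\|_2/\sqrt\Delta$ both converge to $\rho$ in $L^2(dt)$. ∎

Our task is to satisfy (6) and (7) with $M_1X_1>0$ almost surely.

## 4. Results

Throughout, $c$ and $C$ denote universal positive constants, and $\varepsilon=1-t$.

### 4.1. Symmetric couplings: $\eta=1$

For a nonnegative, nondecreasing, integrable function $\gamma$ on $[0,1)$, let $\Phi$ solve

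$$
\Phi_t+\tfrac12(\Phi_{xx}+\gamma\Phi_x^2)=0,\qquad\Phi(1,x)=|x|.
$$

Auffinger and Chen [17] proved that

$$
\mathcal E(H)=\min_\gamma\Big[\Phi(0,H)-\tfrac12\int_0^1t\gamma(t)\,dt\Big].\tag{8}
$$

Let $\gamma$ be the minimizer for $H=0$, and define

$$
dZ=\gamma\,\Phi_x(t,Z)\,dt+dW,\quad Z_0=0,\qquad M_t=\Phi_x(t,Z_t),\quad u_t=\Phi_{xx}(t,Z_t).
$$

We use the following results of Chen [12].

* The function $\gamma$ is continuous and strictly increasing (Theorem 1.3), and $\mathbb EM_t^2=t$ for all $t<1$ (Proposition 3.2).
* The function $\Phi$ is even and smooth in $x$, with $|\Phi_x|<1$ and $\Phi_{xx}>0$. Its $x$-derivatives are continuous and bounded on $[0,T]\times\mathbb R$ for each $T<1$ (Lemmas 3.1 and 3.3).
* If $p_t$ is the density of $Z_t$, then $p_te^{-\gamma(t)\Phi(t,\cdot)}$ is positive, even and log-concave (Proposition 3.7).

Itô's formula gives $dM=u\,dW$, so $\mathbb Eu_t^2=1$ and $M_1\in\{\pm1\}$. By convexity of $\Phi$, we have $M_1=\operatorname{sgn}Z_1$ whenever $Z_1\ne0$. Itô's formula also gives $du=-\gamma u^2dt+\Phi_{xxx}dW$. Thus $\chi(t):=\mathbb Eu_t$ satisfies $\chi'=-\gamma$.

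The next lemma gives, up to constants, the scaling predicted by Pankov [18]. Its first step adapts a positive-temperature estimate in [12].

**Lemma 5.** *For $0<t<1$ and $x\ge0$,*

$$
c\sqrt\varepsilon\le\chi(t)=\int_t^1\gamma\le2\sqrt{3\varepsilon},\qquad \Phi_{xx}(t,\cdot)\le\frac{C}{\sqrt\varepsilon},\qquad \mathbb P(|Z_t|\le x\sqrt\varepsilon)\le C\varepsilon e^{Cx}.
$$

*In particular, $\chi u\le C$, and $Z_1\neq0$ almost surely.*

*Proof.* For $t<s<1$, the equation for $u$ and the monotonicity of $\gamma$ give

$$
u_t\ge\gamma(t)\,\mathbb E\Big[\int_t^su^2\,\Big|\,Z_t\Big]=\gamma(t)\,\mathbb E[M_s^2-M_t^2\mid Z_t].
$$

Letting $s\to1$, we get $\Phi_{xx}\ge\gamma(1-\Phi_x^2)$. Hence $e^{\gamma\Phi}\sqrt{1-\Phi_x^2}$ is nonincreasing in $|x|$. By log-concavity, so is $p_t\sqrt{1-\Phi_x^2}$.

In the variable $\mu=\Phi_x$, the integral $\chi=\int p_t\Phi_{xx}\,dx$ is therefore the integral of a nonincreasing function of $|\mu|$ against $d\mu/\sqrt{1-\mu^2}$. This measure gives one third of its mass to $|\mu|\le\frac12$. Since $\mathbb E(1-M_t^2)=\varepsilon$,

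$$
\chi\le3\,\mathbb E\big[u;|M|\le\tfrac12\big]\le3\,\mathbb P\big(|M|\le\tfrac12\big)^{1/2}\le3\sqrt{4\varepsilon/3}=2\sqrt{3\varepsilon}.
$$

It follows that $\chi=\int_t^1\gamma$ and $\gamma(t)\le C/\sqrt\varepsilon$.

Next, $\Phi_x$ solves the backward heat equation with source $\gamma\Phi_x\Phi_{xx}$. For $t<T<1$, let

$$
\Lambda=\sup_{t\le s<T}\sqrt{T-s}\,\|\Phi_{xx}(s,\cdot)\|_\infty<\infty .
$$

Duhamel's formula and the gradient bound for the heat kernel give $\Lambda\le1+\pi\gamma(T)\sqrt{T-t}\,\Lambda$. Taking $T=t+c\varepsilon$ with $c$ small yields $\Lambda\le2$, and so $\Phi_{xx}\le C/\sqrt\varepsilon$. Then $1=\mathbb Eu^2\le C\chi/\sqrt\varepsilon$ gives the lower bound on $\chi$.

The increments $Z_1-Z_t$ and $W_1-W_t$ differ by at most $\chi$. On $\{|Z_t|\le\sqrt\varepsilon\}$, both signs of $Z_1$ thus have conditional probability at least $c$, and so $1-M_t^2\ge c$. Hence $\mathbb P(|Z_t|\le\sqrt\varepsilon)\le C\varepsilon$.

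For $|z'|\le|z|$, log-concavity and $|\Phi_x|<1$ give $p_t(z)\le e^{\gamma(t)|z|}p_t(z')$. This proves the last bound. Finally,

$$
\mathbb P(Z_1=0)\le C\varepsilon e^{Cx}+\mathbb P(|G|\ge x-2\sqrt3).
$$

Let $\varepsilon\to0$ and then $x\to\infty$. ∎

The process

$$
X^\circ=Z+\chi M,\qquad dX^\circ=(1+\chi u)\,dW,\qquad X_1^\circ=Z_1,
$$

is a martingale with $M_1X_1^\circ>0$. At $\eta=1$ and $\vartheta=0$ it satisfies (6), and both sides of (7) vanish. We must deform it so that (7) holds with room to spare.

### 4.2. Weakly asymmetric couplings: $\eta_*\le\eta\le1$

Fix $t_0\le\frac12$, and set $m_*=\mathbb E|M_{t_0}|\in(0,\sqrt{t_0}]$. Given $|m|\le m_*$, restart $Z$ at time $t_0$. Keep the law of $|Z_{t_0}|$, but give $Z_{t_0}$ an independent sign of mean $m/m_*$. Then $\mathbb EM_1=m$. The laws of $|Z_t|$, $u_t$ and $M_t^2$ do not change, so Lemma 5 still applies. Let $\mathcal F_{t_0}$ be generated by $Z_{t_0}$ and an independent standard normal $G_*$. No constant below depends on $t_0$ or $m$.

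Put $t_k=1-2^{-k}(1-t_0)$, $I_k=[t_k,t_{k+1})$ and $\ell_k=|I_k|$. On $I_k$, the ratio $\chi^2/\ell_k$ lies between $c$ and $C$. The variables $\Gamma_k=(W_{t_{k+1}}-W_{t_k})/\sqrt{\ell_k}$ are independent standard normals, and

$$
\Big|Z_1-Z_{t_k}-\sum_{j\ge k}\sqrt{\ell_j}\,\Gamma_j\Big|\le\chi(t_k)\le5\sqrt{\ell_k}.\tag{9}
$$

We will use two elementary facts. First, $\sum_{i\ge0}(i+1)2^{-i/2}<12$. Second, for Lipschitz $\varphi$, the martingale $\mathbb E[\varphi(\Gamma_k)\mid\mathcal F_t]$ has integrand $\ell_k^{-1/2}\,\mathbb E[\varphi'(\Gamma_k)\mid\mathcal F_t]$ on $I_k$.

**Lemma 6.** *Let $\varsigma\in\{\pm1\}$ and $L\ge0$ be $\mathcal F_{t_k}$-measurable, with $\varsigma Z_{t_k}\ge-L\sqrt{\ell_k}$. There is a martingale $P$ on $[t_k,1]$, depending only on $\varsigma,L,W$, with $P_{t_k}=1$ and $0\le P\le Ce^{CL^2}$, such that*

$$
\varsigma Z_1\ge\sqrt{\ell_k}\ \text{ on }\{P_1>0\},\qquad \mathbb E[(\partial P_t)^2\mid\mathcal F_{t_k}]\le Ce^{CL^2}\ell_j^{-1}e^{-(j-k)^2/2}\quad(t\in I_j,\ j\ge k).
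$$

*Proof.* Let $\varphi(x)=\min(\max(x,0),1)$. Put $\lambda_0=L+17$, and $\lambda_i=-i-1$ for $i\ge1$. Define

$$
P_1=\prod_{i\ge0}\frac{\varphi(\varsigma\Gamma_{k+i}-\lambda_i)}{\mathbb E_G\,\varphi(G-\lambda_i)},\qquad P_t=\mathbb E[P_1\mid\mathcal F_t].
$$

The product of the denominators is at least $ce^{-CL^2}$. On $\{P_1>0\}$ we have $\varsigma\sum_{j\ge k}\sqrt{\ell_j}\,\Gamma_j\ge(L+6)\sqrt{\ell_k}$, and (9) gives the first claim. On $I_{k+i}$ only the $i$-th factor varies. Its derivative is supported on an event of conditional probability at most $e^{-i^2/2}$, which gives the second claim. ∎

Multiplying a perturbation of the field by $P$ removes it on paths that end with a small field. We use this idea to build two deformations of $X^\circ$.

**Lemma 7.** *There are square-integrable martingales $S$ and $Q$ with $S_{t_0}=0$, $Q_{t_0}=X^\circ_{t_0}$ and $|S_1|+|Q_1|\le C|Z_1|$, such that for almost every $t$*

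$$
0\le\partial'S\le\chi u,\qquad\mathbb E[u\,\partial'S]\ge\chi/2,\qquad\mathbb E[u\,\partial S]=0,\qquad\|\partial S\|_2\le C\chi,\tag{10}
$$

$$
\partial'Q=0,\qquad\mathbb E[u\,\partial Q]\ge\chi/2,\qquad\|\partial Q\|_2\le C\chi.\tag{11}
$$

*Proof. Construction of $S$.* Let $D^k$ be the integral $\int\chi u\,dW'$ over $I_k$, stopped when its absolute value reaches $K_1\sqrt{\ell_k}$. It is zero before $I_k$ and constant afterwards.

Conditionally on $(Z_{t_0},W)$, the unstopped integral is a centred Gaussian martingale of variance at most $C\ell_k$. By Doob's inequality, we can fix a universal $K_1$ for which the conditional probability of stopping is at most $\frac12$. Also,

$$
\|D^k_1\|_2^2\le\int_{I_k}\chi^2\,dt\le C\ell_k^2 .
$$

Let $P^k$ be given by Lemma 6 at time $t_{k+1}$, with $\varsigma=\operatorname{sgn}Z_{t_{k+1}}$ and $L=0$. Set $P^k=1$ before that time, and put $S=\sum_kD^kP^k$. The two factors vary on disjoint time intervals, so each term is a martingale.

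The $k$-th term of $S_1$ is at most $C\sqrt{\ell_k}$ in absolute value, and it vanishes unless $|Z_1|\ge\sqrt{\ell_{k+1}}$. Summing the geometric series gives $|S_1|\le C|Z_1|$.

For $t\in I_j$, the integrand $\partial'S$ equals $\chi u$ until $D^j$ stops, and is zero afterwards. This gives the first two claims in (10). Moreover $\partial S=\sum_{k<j}D^k\,\partial P^k$. Each $D^k$ has mean zero given $(Z_{t_0},W)$, which gives the third claim. Finally,

$$
\|\partial S\|_2\le C\sum_{k<j}\ell_k\,\ell_j^{-1/2}e^{-(j-k-1)^2/4}\le C\sqrt{\ell_j}.
$$

*Construction of $Q$.* The idea is to subtract from $X^\circ$ its Brownian part on neurons whose field is large.

Let $\psi$ be the even function that equals 1 on $[0,1]$, vanishes on $[2,\infty)$ and is linear in between. Put $x_k=|Z_{t_k}|/\sqrt{\ell_k}$. For an integer $K\ge20$, define

$$
R^k_1=\mathbf 1_{\{x_k\ge K\}}\sqrt{\ell_k}\,\Gamma_k\prod_{i\ge0}\psi\Big(\frac{100\,\Gamma_{k+i}}{(i+1)x_k}\Big),\qquad R^k_t=\mathbb E[R_1^k\mid\mathcal F_t].
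$$

Since $R_1^k$ is odd in $\Gamma_k$, we have $R^k_t=0$ for $t\le t_k$. Put $R=\sum_kR^k$ and $Q=X^\circ-R$.

If $R^k_1\ne0$, then $\sum_{j\ge k}\sqrt{\ell_j}\,|\Gamma_j|\le|Z_{t_k}|/4$. By (9) and $K\ge20$, also $|Z_1|\ge|Z_{t_k}|/2$. Applying this to the first such $k$ gives $|R_1|\le|Z_1|/2$. Hence $|Q_1|\le2|Z_1|$.

The $i$-th cutoff equals 1, with zero derivative, unless $|\Gamma_{k+i}|\ge(i+1)x_k/100$. The function $g\mapsto g\psi(g/w)$ has derivative bounded by 3, uniformly in $w$. Gaussian tail bounds therefore give, for $t\in I_{k+i}$,

$$
\mathbb E\Big[\big(\partial R^k_t-\delta_{i0}\mathbf 1_{\{x_k\ge K\}}\big)^2\,\Big|\,\mathcal F_{t_k}\Big]\le C\,2^i\,e^{-c(i+1)^2x_k^2}\,\mathbf 1_{\{x_k\ge K\}}.
$$

By Lemma 5, $\mathbb P(x_k\le x)\le C\ell_ke^{Cx}$. We average over $x_k$, take square roots and sum over $k\le j$. For $t\in I_j$ this gives

$$
\big\|\partial R-\mathbf 1_{\{x_j\ge K\}}\big\|_2\le C\sqrt{\ell_j}\sum_{i\ge0}2^ie^{-c(i+1)^2K^2},
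$$

with $c,C$ independent of $K$. Fix a universal $K$ for which the right side is at most $\chi/2$ on $I_j$. Then

$$
\partial Q=\chi u+\mathbf 1_{\{x_j<K\}}+\text{error},\qquad\|\text{error}\|_2\le\chi/2 .
$$

Now (11) follows from $u>0$, $\mathbb Eu^2=1$ and $\mathbb P(x_j<K)\le C\ell_j$. ∎

**Proof of Theorem 1(a).** Let $\kappa$ and $c_1$ be small universal constants, to be fixed below. Put $\tau=c_1\sqrt\kappa$ and $\eta_*=1-\kappa/8$, and let $\eta\in[\eta_*,1]$.

*Step 1: the field.* Let

$$
e_0=J_0m+\sqrt{t_0}\,G_*-(1-\kappa)X^\circ_{t_0}.
$$

Take $P^*$ from Lemma 6 with $k=0$, $\varsigma=\operatorname{sgn}e_0$ and $L=|Z_{t_0}|/\sqrt{\ell_0}$. Define

$$
X=X^\circ+\tau S-\kappa Q+e_0P^*.
$$

Then $X_{t_0}=J_0m+\sqrt{t_0}\,G_*$. Lemma 6 gives $M_1e_0P_1^*\ge0$. So, for $\kappa$ small, Lemma 7 gives

$$
M_1X_1\ge|Z_1|/2>0.\tag{12}
$$

Lemma 6 also gives $\|e_0\,\partial P^*\|_2^2\le C\chi^2\,\mathbb E[e_0^2\exp(CZ_{t_0}^2)]$. By Lemma 5,

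$$
|e_0|\le\sqrt{t_0}\,(J_0+|G_*|)+C|Z_{t_0}|,
$$

and $|Z_{t_0}|$ is stochastically dominated by $\sqrt{t_0}\,|G|+Ct_0$. The expectation therefore tends to zero as $t_0\to0$. Choose $t_0$, depending only on $J_0$ and $\kappa$, so that $\|e_0\,\partial P^*\|_2\le\kappa\chi/4$. This fixes $m_*(J_0)$.

Write $\partial X=1+\chi u+s$ and $d(t)=-\mathbb E[us]/\chi$. By (10) and (11),

$$
\partial'X=\tau\,\partial'S,\qquad\|s\|_2\le C(\tau+\kappa)\chi,\qquad\kappa/4\le d(t)\le C_1\kappa.\tag{13}
$$

*Step 2: condition (6).* For a deterministic $\beta(t)\in[0,\sqrt{2C_1\kappa}]$, define $\vartheta\in[0,\pi/2]$ by

$$
\sin\vartheta=\tau\,\partial'S+\beta\chi u .
$$

This is possible for small $\kappa$, because $\chi u\le C$. We then have

$$
\eta\,\partial y=\chi u+s+(1-\cos\vartheta),\qquad\eta\,\partial'y=-\beta\chi u.\tag{14}
$$

Let $\nu=\mathbb E[u(1-\cos\vartheta)]/\chi$, so that $a=\chi(1-\nu)$. Condition (6) reads $1-d+\nu=\eta(1-\nu)$, that is,

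$$
\nu=\frac{d-(1-\eta)}{1+\eta}.\tag{15}
$$

The right side lies in $[\kappa/16,\,C_1\kappa]$.

For each $t$, the quantity $\nu$ is continuous and strictly increasing in $\beta$. We have $\frac12\sin^2\vartheta\le1-\cos\vartheta\le\sin^2\vartheta$. We also have $1\le\chi\,\mathbb Eu^3\le C$, where the lower bound is Cauchy–Schwarz. Hence

$$
\beta^2/2\le\nu\le C_2(\beta+\tau)^2 .
$$

Put $c_2=(64C_2)^{-1/2}$, and require $c_1\le c_2$. Then (15) has a unique solution $\beta(t)$, which is measurable in $t$ and satisfies

$$
c_2\sqrt\kappa\le\beta(t)\le\sqrt{2C_1\kappa}.\tag{16}
$$

*Step 3: condition (7).* By (6), $au$ is the orthogonal projection of $\partial y$ on $u$ in $L^2$. Therefore $\|\partial y-au\|_2\le\|\partial y-\chi u/\eta\|_2$. In addition,

$$
\|1-\cos\vartheta\|_2\le(\beta+\tau)^2\,\|(\chi u)^2\|_2\le C\kappa\chi .
$$

By (13) and (14), the left side of (7) is at most

$$
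\eta^{-2}\chi^2\big[\beta^2+C_3(\tau+\kappa)^2\big],
$$

where $C_3$ does not depend on $c_1$ or $\kappa$. On the other side, (10) gives $b\ge(\beta+\tau/2)\chi$, so

$$
b^2\ge\chi^2(\beta^2+\beta\tau).
$$

The cross term $\beta\tau$ is the surplus: it is linear in $\tau$, whereas the cost of $S$ is quadratic.

Using (16) and $\eta^2\ge\frac12$, we see that (7) holds provided

$$
(1-\eta^2)\beta^2+2C_3(c_1^2\kappa+\kappa^2)\le\tfrac12c_1c_2\kappa .
$$

Take $c_1=c_2\min(1,1/(8C_3))$. The term $2C_3c_1^2\kappa$ is then at most half of the right side. The other terms on the left are $O(\kappa^2)$, since $1-\eta^2\le\kappa/4$. The inequality therefore holds for a sufficiently small universal $\kappa$.

*Step 4: the network.* Proposition 4 now gives, for each $\delta>0$, a protocol whose output has overlap tending to $m$. By (12), for each $w>0$,

$$
\frac1N\#\{i:\sigma_ih_i\le w\}\le\mathbb P(|Z_1|\le6w)+\frac{\delta^2}{w^2}+o(1).\tag{17}
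$$

Run (2) from $\sigma$, and let $q_k$ be the fraction of neurons at which $\sigma(k)\ne\sigma$. A neuron counted by $q_{k+1}$ either has $\sigma_ih_i\le w$, or has had its field changed by at least $w$. Hence

$$
q_{k+1}\le\mathbb P(|Z_1|\le6w)+\frac{\delta^2+4(3+J_0)^2q_k}{w^2}+o(1),\qquad q_0=0.
$$

Recall that $Z_1\ne0$ almost surely. Let $N\to\infty$, then $\delta\to0$, then $w\to0$. By induction, $q_k\to0$ for every fixed $k$. The same limits in (17) bound the fraction of unstable neurons. A small enough $\delta$ thus proves (a). ∎

**Proof of Theorem 1(b).** By (17), we may start from a state with overlap within $\theta/2$ of $m$ in which at most $\delta N$ neurons have $\sigma_ih_i\le0$. Here $\delta>0$ is as small as we wish.

In round $k=0,1,\dots$, flip the set $\Sigma_k$ of neurons with $\sigma_ih_i\le-\theta(1-2^{-k})$. Stop when this set is empty; at that point $\sigma_ih_i>-\theta$ for every $i$. A neuron can belong to $\Sigma_{k+1}$ only if round $k$ changed its field by at least $\theta2^{-k-1}$.

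Consider vectors $x,x'\in\{0,\pm1\}^N$ with supports of sizes $r\le s$. There are at most $(2eN/s)^{2s}$ such pairs, and $x^{\mathsf T}Ax'$ is Gaussian with variance at most $2rs/N$. By a union bound, with high probability all such pairs satisfy

$$
|x^{\mathsf T}Jx'|\le C(1+J_0)\,s\sqrt{r\log(eN/s)/N}.
$$

Apply this with $s=|\Sigma_k|=\delta_kN$ and $r=\min(s,|\Sigma_{k+1}|)$. Let $x'$ be half the change of state in round $k$. Let $x$ record the signs of the field changes on $r$ neurons of $\Sigma_{k+1}$. We obtain

$$
\min(\delta_k,\delta_{k+1})\le C(1+J_0)^2\,\theta^{-2}\,4^k\,\delta_k^2\log(e/\delta_k).
$$

If $\delta$ is small enough, induction shows that the right side is at most $\delta_k^{3/2}$, and that $\delta_k\le\delta^{(3/2)^k}$. The procedure therefore stops after $O(\log\log N)$ rounds, having made at most $2\delta N$ flips. ∎

### 4.3. Strongly asymmetric couplings: $|\eta|<\eta_0$

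**Proof of Theorem 2.** We first show that $\eta_0(H)>0$. In (8), take $\gamma=\lambda\mathbf 1_{[t,1)}$. At $\lambda=0$ the functional equals $\mathbb E|H+G|$. By the Cole–Hopf formula, its derivative in $\lambda$ there is

$$
\tfrac12\,\mathbb E\operatorname{Var}\big(|H+W_1|\,\big|\,W_t\big)-\tfrac12\big(\varepsilon-\varepsilon^2/2\big).
$$

The conditional variance is always at most $\varepsilon$. It is at most $(1-c)\varepsilon$ on the event $|H+W_t|\le\sqrt\varepsilon$, whose probability is of order $\sqrt\varepsilon$. The derivative is thus negative for small $\varepsilon$, and $\mathcal E(H)<\mathbb E|H+G|$.

Now fix a $T$-step protocol, and put $H=J_0m$. Let the protocol present its output as a final step, and orthonormalize the presented vectors, padding them if necessary. Write

$$
\sigma=\sum_kc_kv_k,\qquad g=\sum_kc_kg_k,\qquad y=\sum_k\langle\sigma,g_k\rangle v_k,\qquad\alpha=\langle\sigma,g\rangle=\langle\sigma,y\rangle .
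$$

Let $\|x\|_1=N^{-1}\sum_i|x_i|$. The law of large numbers holds uniformly over unit coefficient vectors $c'$ in the fixed dimension $T+1$. It gives

$$
\|H\mathbf 1+g\|_1=\mathbb E|H+G|+o(1),\qquad|\alpha|\le\|y\|\le\sup_{|c'|=1}\Big\|\sum_kc_k'g_k\Big\|_1=\sqrt{2/\pi}+o(1).
$$

Suppose that $\sigma$ is a $(\theta,m)$-rest state. By (4), $h=H\mathbf 1+g+\eta y+O(\theta)+o(1)$ in norm. Also $\langle\sigma,h\rangle\ge\|h\|_1-2\sqrt\theta\,\|h\|$. It follows that

$$
H\langle\mathbf 1,\sigma\rangle+\alpha\ge\mathbb E|H+G|-2\sqrt{2/\pi}\,|\eta|-O(\sqrt\theta)-o(1),\tag{18}
$$

where the implied constant depends only on $J_0$.

To bound the left side from above, we simulate the protocol on a matrix $A'$ with $\eta=1$. Given $v_k$, extract $g_k$ from $A'v_k$ as in Lemma 3. Then give the protocol the answer (3), using the original $\eta$ and fresh variables $z_{jk}$. By Lemma 3, the joint law of $\sigma$, the $v_k$ and the $g_k$ is unchanged.

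Formula (4) for $A'$ gives $\frac12\langle\sigma,A'\sigma\rangle=\alpha+o(1)$. Hence, with high probability,

$$
H\langle\mathbf 1,\sigma\rangle+\alpha\le\mathcal E(H)+o(1).
$$

This contradicts (18) when $|\eta|<\eta_0(H)$ and $\theta$ is small. ∎

## 5. Conclusion and Discussion

For binary neurons, a finite amount of random asymmetry is needed before approximate spurious fixed points become inaccessible to all update protocols. The threshold lies strictly between the symmetric and the uncorrelated models, with bounds that do not depend on the acquisition strength.

The construction uses the discontinuity of the neuron in an essential way. Only the sign of the final field matters, so its magnitude can be changed in proportion to $|Z_1|$. Lemma 7 turns this freedom into the same relative surplus on every scale. If the transverse term $S$ is omitted, then $b=\beta\chi$, and (7) with $\beta>0$ forces $\eta=1$.

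Theorem 1(a) also bears on the simple phase-space structure that was observed in [7] at large $J_0$. For every $J_0$ and every $\eta\ge\eta_*$, there are reachable states with a fixed small positive overlap from which the synchronous dynamics barely moves for any prescribed number of steps. Recall from that overlap cannot take a uniformly bounded time.

Several questions remain open. Our $\eta_*$ is not explicit, and the numerical value $\mathcal E(0)\simeq0.763$ gives only $\eta_0(0)\simeq0.02$. We have not shown that the accessible values of $\eta$ form an interval, nor that exact fixed points are accessible without a self-coupling. Our protocols are designed for the purpose, so the theorems neither confirm nor refute the value $0.825$ of [6] for the plain dynamics. It would be interesting to know whether that dynamics finds a similar surplus by itself, and whether the construction extends to the asymmetric Hopfield model.
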